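# On the strong uniqueness of sparse factorizations with an unknown redundant dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dictionary is known, a highly sparse representation is the sparsest one for all admissible sparsity measures at once. We prove a counterpart for the blind problem, where the dictionary is optimized too. Polynomially many noise-free signals are generated by a redundant dictionary with a restricted isometry property, from i.i.d. symmetric sparse coefficients of bounded dynamic range. With high probability, the generating pair is the unique global minimizer, among all factorizations with the same number of unit atoms, of every admissible measure that meets a weak growth condition. For the other measures, including $\ell^0$, the same holds under a bound on the competing coefficients. For random dictionaries of $K$ atoms in large dimension $N$, the unconstrained result covers $\ell^p$, $0<p\le1$, with up to $N/(\log K)^{O(1/p)}$ active atoms per signal. When $K$ is polynomial in $N$, it covers every fixed unbounded measure with up to $N^{1-\gamma}$ active atoms, for any fixed $\gamma>0$.

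## 1 Introduction

A standard way to separate more sources than sensors, or to learn a redundant dictionary, is to factor the data so that the coefficients are as sparse as possible [12, 13, 19]. This requires a choice of sparse prior. Gribonval and Nielsen [8] showed that the choice is immaterial for highly sparse signals when the dictionary is known. In blind separation, however, the dictionary is the unknown mixing matrix, and different priors might select different ones.

A **dictionary** is here a real $N\times K$ matrix $\mathbf D=[g_1,\dots,g_K]$ with $K\ge N$ unit columns, called atoms. As in [8], the class $\mathcal M$ of **admissible sparsity measures** consists of the nonzero, non-decreasing $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f(t)/t$ non-increasing. For a vector or a matrix, $\|X\|_f$ is the sum of $f$ over the moduli of the entries. Given $T$ signals $Y=\mathbf DX$, the **$f$-sparsest factorization** problem is

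$$\text{minimize }\|X'\|_f\quad\text{subject to }\ \mathbf D'X'=Y,\quad \mathbf D'\text{ an }N\times K\text{ dictionary}.\tag{1}$$

Uniqueness is always understood up to the order and signs of the atoms. Two questions arise:

1/ is the generating pair $(\mathbf D,X)$ the global solution of (1)?

2/ is it the solution for all sparsity measures simultaneously?

We use the following model, with parameters $n\le K$, $\delta$, $m$ and $\Gamma$.

- **(H1)** $(1-\delta)\|z\|_2^2\le\|\mathbf Dz\|_2^2\le(1+\delta)\|z\|_2^2$ whenever $\|z\|_0\le n$.
- **(H2)** The entries of $X\in\mathbb R^{K\times T}$ are i.i.d., symmetric, and nonzero with probability $\theta=m/K$. Nonzero entries have modulus in $[1/\Gamma,1]$.

**Theorem 1.** *There are absolute constants $K_0,C_1,C_2,C_3$ with the following property. Assume (H1) and (H2) with*

$$K\ge K_0,\qquad\Gamma\ge\log^3K,\qquad\delta=\Gamma^{-C_1},\qquad1\le m\le\delta^2n,\qquad T\ge K^{C_3}.$$

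*Then, with probability at least $1-2Te^{-\delta n}$, the following hold for all $f\in\mathcal M$ at once.*

1. *The pair $(\mathbf D,X)$ is the unique solution of (1), provided that*
$$f(\Gamma)\ge C_2\,\frac{\log K}{\log\Gamma}\,f(1).\tag{2}$$
2. *With no condition on $f$, it is the unique solution of (1) under the additional constraint that all entries of $X'$ have modulus at most $\sqrt\Gamma$.*

Since $\delta n\ge\Gamma^{C_1}$, the probability tends to one when $T$ is polynomial in $K$. The competing dictionary may be arbitrarily coherent or ill-conditioned. If $\Gamma$ is a suitable power of $\log K$, condition (2) admits $\ell^p$. If $\Gamma$ is a small fixed power of $K$, it eventually admits any given unbounded $f$.

Problem (1) has mostly been studied for $\ell^1$. Local optimality was proved by Gribonval and Schnass [9] for bases, and by Geng, Wang and Wright [5] for redundant dictionaries, at sparsity of the order of the inverse coherence. A noisy version is in [7]. For bases, Wang, Wu and Yu [18] proved uniqueness of the sharp local minimum and showed that it need not be global. Sun and Huang [16] obtained a global result for redundant dictionaries with a different criterion, which includes a volume term.

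For $\ell^0$, uniqueness is known for bases [15], and for redundant dictionaries when every competing column obeys a hard sparsity constraint [2, 10]. There are also recovery algorithms, such as [1, 3], whose guarantees do not identify the minimizers of (1). The contribution of Theorem 1 is global optimality for non-convex measures with redundant dictionaries, simultaneously over the class and up to nearly linear sparsity.

Section 2 derives constraints that every competing factorization must satisfy. Section 3 uses them to match the competing atoms with the true ones, proves the theorem, and gives explicit sparsity levels. Section 4 discusses the statistical meaning and the limits of the result.

## 2 Constraints on competing factorizations

The transfer from $\ell^1$ to the other measures, which is the principle of [8], is not available for blind problems. Let $\rho=\rho(\mathbf D')\le2$ be the minimum of $\max_i\|g_i'-g_i\|_2$ over the orderings and signs of the atoms of $\mathbf D'$.

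*Example 1.* Let $\mathbf D$ be the canonical basis of $\mathbb R^2$. Take the signals $(1,0)$ and $(0,1)$, and two copies of each of $\tau(1,1)$ and $\tau(1,-1)$. In another dictionary, the $\ell^1$ cost of the first two signals is at least $2+c\rho$, by a first-order expansion and compactness. The cost of the other four decreases by $O(\tau\rho)$ at most. So $\mathbf D$ is the unique $\ell^1$ solution for small $\tau$. Yet the diagonal basis uses 8 nonzero coefficients instead of 10, and is therefore preferred by $\ell^p$ for small $p$.

A second difficulty is that remote dictionaries can be almost optimal. Replacing each $g_i$, $i\ne1$, by a multiple of $g_1+\tau g_i$ adds at most one nonzero coefficient per signal.

**Conventions.** We assume the hypotheses of Theorem 1, with $K_0$ large, and put

$$\ell=\log K/\log\Gamma,\qquad\varepsilon=\Gamma^{-a},\qquad\delta=\varepsilon^{100}.$$

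The large absolute constant $a=C_1/100$ is fixed at the end of Section 3.1. The letter $C$ denotes absolute constants that do not depend on $a$, and $A\lesssim B$ means $A\le\Gamma^CB$. Since $K\ge n\ge\delta^{-2}$, every such factor $\Gamma^C$ is smaller than $K$.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, $E_i$ for the columns of a matrix $E$, and $P_V$, $P_V^\perp$ for orthogonal projections. The vector $x$ is distributed as a column of $X$, and $S$ is its support. An event is **likely** if it fails with probability at most $K^{-20}$. By the binomial tail bound, $\mathbb P(|S|>\delta n)\le e^{-\delta n}$.

**Standard tools.** Splitting the atoms into groups of size at most $n$ gives $\|\mathbf D\|^2\le4K/n$, so

$$1/K\le\theta\le\delta^2,\qquad\theta\|\mathbf D\|^2\le4\delta^2.\tag{3}$$

By (H1), a vector of norm at most one has at most $2/t^2$ inner products with atoms that exceed $t$ in modulus, provided $t\ge2\delta$. For $|I|\le n/2$ and all $z$, the usual decomposition into blocks of decreasing entries [4, Chapter 6] gives

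$$\|z_I\|\le C\big(\|\mathbf Dz\|+\|z_{I^c}\|_1/\sqrt n\big),\tag{4}$$

$$\|(z-\mathbf D^{\mathsf T}\mathbf Dz)_I\|\le C\delta\big(\|\mathbf Dz\|+\|z\|_1/\sqrt n\big).\tag{5}$$

Inequality (4) only needs (H1) with constant $1/10$.

We also use Maurey's lemma, whose role in bounding the entropy of sparse sets is familiar from [14]. If the $a_j$ lie in the unit ball of a Hilbert space, $\|u\|_1\le1$ and $q\ge1$, there is $\tilde u$ with $\|\tilde u\|_0\le q$, $\|\tilde u\|_1\le1$ and $\|\sum_j(u_j-\tilde u_j)a_j\|\le q^{-1/2}$.

### 2.1 The excess of a representation

Let $\mathcal F$ be the set of $f\in\mathcal M$ that satisfy (2) and $f(1)=1$. Admissibility gives

$$f(t)\ge f(s)\min(1,t/s)\qquad(s>0).\tag{6}$$

In particular $1/\Gamma\le f(|x_i|)\le1$ for $i\in S$. To treat all measures together, define the **excess**

$$\mathcal E(x,\phi)=\inf_{f\in\mathcal F}\big(\|\phi\|_f-\|x\|_f\big).$$

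**Lemma 1.** *Order and sign the atoms of $\mathbf D'$ so that $\rho$ is attained. If $|S|\le\delta n$ and $\mathbf D'\phi=\mathbf Dx$, then*

$$\mathcal E(x,\phi)\ge\tfrac14\sum_j\min(1,|\phi_j-x_j|)-K^3\rho.$$

*Proof.* Since $\mathcal E\ge-K$, we may assume $\rho<1/K$. Put $z=\phi-x$ and

$$w=\sum_{j\notin S}\min(1,|z_j|),\qquad v=\sum_{i\in S}\min(1,\Gamma|z_i|).$$

By (6), $\mathcal E\ge w-v$, so it suffices to show $v\le w/2+K^2\rho$. This is clear if $w\ge2|S|$.

Otherwise $I=S\cup\{j:|z_j|>1\}$ has at most $3\delta n$ elements, and $\|z_{I^c}\|_1\le w$. As $\|\mathbf D'-\mathbf D\|\le K^{-1/2}$, inequality (4) applies to $\mathbf D'$. Moreover $\|\mathbf D'z\|\le|S|\rho$. Hence

$$v\le\Gamma\sqrt{|S|}\,\|z_I\|\le C\Gamma\sqrt\delta\,w+C\Gamma|S|^{3/2}\rho\le w/2+K^2\rho.\qquad\square$$

### 2.2 Linear relations seen from a random support

For a vector $y$ with $\|y\|\le1$, define its **peaks** $b(y)\in\mathbb R^K$ by $b(y)_i=\langle g_i,y\rangle$ if this exceeds $\varepsilon$ in modulus, and $b(y)_i=0$ otherwise. Then

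$$\|b(y)\|_0\le2\varepsilon^{-2},\qquad\|b(y)\|^2\le1+\delta,\qquad\|b(y)\|_1\le2/\varepsilon.$$

The residual $r=y-\mathbf Db(y)$ satisfies $\|r\|\le3$ and $\max_i|\langle g_i,r\rangle|\le2\varepsilon$.

Let $\mathcal G$ be a graph on $\{1,\dots,K\}$ of maximum degree at most $2\varepsilon^{-5}$. Its balls of radius 2 and 6 have at most $\varepsilon^{-11}$ and $\varepsilon^{-31}$ points, respectively. Call a set $I$ **close to** $S$ if some injection $I\to S$ moves each point by graph distance at most 2.

The next lemma says that a linear relation between arbitrary vectors is nearly a relation between their peaks, when read close to $S$. It puts no bound on the coefficients indexed by $J$.

**Lemma 2.** *Fix $\mathcal G$ and at most $3K$ vectors $a_j$ of norm at most one. It is likely that, whenever $I$ is close to $S$ and $\sum_ju_ja_j\in\operatorname{span}\{a_j:j\in J\}$, the vector $\beta=\sum_ju_jb(a_j)$ satisfies*

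$$\sum_{t\in I}\min(1,|\beta_t|)\le\varepsilon\Gamma\|u\|_1+C\ell|J|.$$

*Proof.* Put $\tau_q=\varepsilon\sqrt{\log K}/q$. We claim that, for an integer $\kappa\le C\ell$, it is likely that all such $I,J,u$ satisfy

$$\#\{t\in I:|\beta_t|>\tau_q\|u\|_1\}\le\kappa q\qquad\text{for all integers }q\ge\max(1,|J|).\tag{7}$$

To prove this, we may take $\|u\|_1=1$ and $q\le|S|\le\delta n$.

Let $r_j$ be the residual of $a_j$. Then

$$\|\mathbf D_I^{\mathsf T}r_j\|^2\le\sum_{i\in S}\ \max_{\operatorname{dist}(t,i)\le2}\langle g_t,r_j\rangle^2.$$

The right side is a sum of independent terms bounded by $4\varepsilon^2$, and its mean is at most $36\delta^2\varepsilon^{-11}\le\varepsilon^2$. By Chernoff's inequality, it is at most $C\varepsilon^2\log K$ for all $j$, except with probability $K^{-21}$.

Consider all subspaces spanned by at most $2q$ of the $a_j$ and $r_j$. Choose a $1/K$-net of the ball of radius 4 in each, and let $\mathcal N_q$ be the union of these nets, so that $|\mathcal N_q|\le K^{Cq}$. We have

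$$\mathbf D\beta=\sum_ju_ja_j-\sum_ju_jr_j.$$

The first sum lies in the span of at most $q$ of the $a_j$. Apply Maurey's lemma to the second sum, for the squared norm $\|y\|^2+\|\mathbf D_I^{\mathsf T}y\|^2/(\varepsilon^2\log K)$. This gives $\omega\in\mathcal N_q$ with

$$\|\mathbf D\beta-\omega\|\le C/\sqrt q,\qquad\|\mathbf D_I^{\mathsf T}(\mathbf D\beta-\omega)\|\le C\tau_q\sqrt q.\tag{8}$$

For each $\omega\in\mathcal N_q$, fix in advance a vector $\beta^0$ that satisfies $\|\beta^0\|_1\le2/\varepsilon$ and the first inequality of (8), if there is one. Put $\beta^\omega=\beta^0+\mathbf D^{\mathsf T}(\omega-\mathbf D\beta^0)$. Then

$$\beta-\beta^\omega=(\mathrm{Id}-\mathbf D^{\mathsf T}\mathbf D)(\beta-\beta^0)+\mathbf D^{\mathsf T}(\mathbf D\beta-\omega).$$

By (5), (8) and $q\le\delta n$, we get $\|(\beta-\beta^\omega)_I\|\le C\tau_q\sqrt q$. So $|\beta_t-\beta_t^\omega|>\tau_q/2$ for at most $Cq$ indices $t\in I$.

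Let $Q_\omega$ be the set of points within distance 2 of $\{t:|\beta^\omega_t|>\tau_q/2\}$. This set is deterministic. Counting the large entries of the two terms that define $\beta^\omega$, and using (3), we find

$$\theta|Q_\omega|\le C\theta\varepsilon^{-11}\Big(\frac1{\varepsilon\tau_q}+\frac{\|\mathbf D\|^2}{q\tau_q^2}\Big)\le\frac q\Gamma.$$

Hence $\mathbb P(|S\cap Q_\omega|\ge s)\le\Gamma^{-s}$ for $s\ge3q$. A union bound over $q$ and $\omega$ gives $|S\cap Q_\omega|\le C\ell q$ for all of them, except with probability $K^{-21}$. Since $I$ is close to $S$, this proves (7).

Now order the $|\beta_t|$, $t\in I$, decreasingly. By (7), those beyond rank $\kappa\max(1,|J|)$ sum to at most

$$\kappa\|u\|_1\sum_{q\le K}\tau_q\le\tfrac12\varepsilon\Gamma\|u\|_1.$$

If $J\ne\emptyset$, bound each remaining term by one. If $J=\emptyset$, then $\mathbf D\beta=-\sum_ju_jr_j$, so every $|\beta_t|$ is at most $2\varepsilon\|u\|_1+\delta\|\beta\|_1\le3\varepsilon\|u\|_1$. The lemma follows in both cases. $\square$

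### 2.3 The structure of an approximate matching

Fix $\mathbf D'$, an event $\Omega$ with $\mathbb P(\Omega^c)\le K^{-10}$, and a measurable $\phi=\phi(x)$ with $\mathbf D'\phi=\mathbf Dx$ on $\Omega$. Let $J=\{j:|\phi_j|>\Gamma\}$, and let $\bar\phi$ be $\phi$ with its entries in $J$ set to zero.

A **matching** is a $K\times K$ matrix $H$ with at most one nonzero entry in each row and column, all of modulus at most $\Gamma^3$. Its **defect** is

$$\Phi=\Phi(H,\Omega)=\mathbb E\,\mathbf 1_\Omega\big(\|\bar\phi-Hx\|_1+|J|\big).$$

With $u=\bar\phi-Hx$ and $E=\mathbf D'H-\mathbf D$, we have on $\Omega$

$$\mathbf D'u+Ex\in\operatorname{span}\{g_j':j\in J\}.\tag{9}$$

**Lemma 3.** *We have $\Phi\ge K^{-3}\rho$. Moreover, there are a subspace $V$ and a decomposition $P_V^\perp E=E^0+E^1$, with all columns of norm $\lesssim1$, such that*

$$\dim V+\sqrt\theta\,\|E^0\|_*+\theta\sum_i\|E^1_i\|\lesssim\Phi.$$

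*Proof.* We use a norm modelled on the noncommutative Rosenthal inequality [11]. By duality it has two expressions:

$$\nu(F)=\min_{F=F^0+F^1}\Big(\sqrt\theta\|F^0\|_*+\theta\sum_i\|F_i^1\|\Big)=\max_{\substack{\sqrt\theta\|U\|\le1\\ \max_i\|U_i\|\le1}}\theta\operatorname{tr}(U^{\mathsf T}F).$$

Let $V$ be spanned by the left singular vectors of $\sqrt\theta E$ with singular value larger than one. Let $R$ be the contraction that divides each of these vectors by its singular value and fixes $V^\perp$. Put $\hat E=RE$ and $\nu=\nu(\hat E)$.

The columns of $E$ and $\hat E$ have norm at most $M=2\Gamma^3$, and $\sqrt\theta\|\hat E\|\le1$. Testing with $U=\hat E/M$, and with matrices that have one nonzero column, gives

$$\dim V\le\theta\|\hat E\|_F^2\le M\nu,\qquad\max_i\|\hat E_i\|\le K\nu.\tag{10}$$

Let $U$ attain $\nu$ and put $\lambda=U\operatorname{sign}(x)$. Independence and symmetry give $\mathbb E\langle\lambda,\hat Ex\rangle\ge\nu/\Gamma$.

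The matrix Chernoff inequality [17] gives $\mathbb P(\|\sum_{i\in S}U_iU_i^{\mathsf T}\|\ge s)\le N(e/s)^s$ for $s\ge e$. Take $s=C\log K$, condition on $S$, and apply Hoeffding's inequality to the signs, with a union bound over $1/2$-nets of unit spheres. It is then likely that, for every $q$ and every subspace $W$ spanned by $q$ of the $Rg_j'$,

$$\|P_W\lambda\|^2\le Cq\log^2K\le\Gamma q.\tag{11}$$

Suppose that $\Omega$ and (11) hold. Start from $W=\operatorname{span}\{Rg'_j:j\in J\}$. As long as some $j$ has $\langle P_W^\perp\lambda,Rg_j'\rangle^2>2\Gamma$, add $Rg'_j$ to $W$. Each addition raises $\|P_W\lambda\|^2$ by more than $2\Gamma$, so (11) allows at most $|J|$ additions. For the final $W$, relation (9) gives

$$\langle\lambda,\hat Ex\rangle=-\langle P_W^\perp\lambda,R\mathbf D'u\rangle+\langle P_W\lambda,\hat Ex\rangle\le\sqrt{2\Gamma}\,\|u\|_1+\sqrt{2\Gamma|J|}\,\|\hat Ex\|.$$

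By (10), $|\langle\lambda,\hat Ex\rangle|\le K^3\nu$ always, and $\mathbb E\|\hat Ex\|^2\le M\nu$. Taking expectations,

$$\nu/\Gamma\le\sqrt{2\Gamma}\,\Phi+\sqrt{2\Gamma M\Phi\nu}+2K^{-7}\nu.$$

Therefore $\nu\lesssim\Phi$.

Since $P_V^\perp E=P_V^\perp\hat E$, projecting an optimal decomposition of $\hat E$ yields $E^0$ and $E^1$. Whenever $\|E^1_i\|>M$, replace $(E^0_i,E^1_i)$ by $(0,P_V^\perp E_i)$. This increases neither norm, and leaves all columns bounded by $2M$.

The lower bound on $\Phi$ is clear if $\Phi\ge K^{-2}$. Otherwise (10) gives $V=\{0\}$ and $\|E_i\|\le K^2\Phi$. Each $g_i$ is then within $K^2\Phi$ of a multiple of a different atom of $\mathbf D'$, so $\rho\le2K^2\Phi$. $\square$

## 3 Uniqueness of highly sparse factorizations

Theorem 1 follows from a quantitative statement: the cost grows at least linearly with the distance to the true dictionary.

**Theorem 2.** *Under the hypotheses of Theorem 1, with probability at least $1-2Te^{-\delta n}$, every feasible pair $(\mathbf D',X')$ in (1) and every $f\in\mathcal F$ satisfy*

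$$\|X'\|_f-\|X\|_f\ge TK^{-6}\rho(\mathbf D').$$

*The left side vanishes only if $(\mathbf D',X')=(\mathbf D,X)$ up to order and signs.*

Part 1 of Theorem 1 follows by normalizing $f(1)=1$. For part 2, apply part 1 to

$$\tilde f(t)=\max\big(f(t),\,t f(\sqrt\Gamma)/\sqrt\Gamma\big).$$

This measure is admissible, agrees with $f$ on $[0,\sqrt\Gamma]$, and satisfies (2) because $\tilde f(\Gamma)\ge\sqrt\Gamma f(1)$.

The core of the proof is that a matching can always be improved unless the mean excess is positive.

**Proposition 1.** *In the setting of Section 2.3, for every matching $H$ there are a matching $H'$ and an event $\Omega'\subset\Omega$ with $\mathbb P(\Omega\setminus\Omega')\le K^{-20}$ such that*

$$\mathbb E\,\mathbf 1_{\Omega'}\,\mathcal E(x,\phi)\ge\Gamma^{-C_4}\Big(\Phi(H',\Omega')-\tfrac14\Phi(H,\Omega)\Big),$$

*where $C_4$ is an absolute constant that does not depend on $a$.*

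### 3.1 Proof of Proposition 1

Relabel the atoms of $\mathbf D'$ so that $H=\operatorname{diag}(\alpha_i)$. Take $V,E^0,E^1$ from Lemma 3, and put

$$a_j=P_V^\perp g_j',\qquad B_{tj}=b(a_j)_t,\qquad F=E^0-P_V\mathbf D.$$

Then $\sqrt\theta\|F\|_*\lesssim\Phi$ by (3), the columns of $F$ have norm $\lesssim1$, and

$$\alpha_ia_i=g_i+E_i^1+F_i.\tag{12}$$

**Step 1: a graph with few edges.** Let $P_0$ be the set of $t$ such that $|\langle g_t,F_i\rangle|>\varepsilon^2$ for some $i$, and choose one such index $i(t)$. Each index is chosen $\lesssim\varepsilon^{-4}$ times. Duality between the operator and nuclear norms gives

$$\varepsilon^2|P_0|\le\sum_{t\in P_0}|\langle g_t,F_{i(t)}\rangle|\lesssim\varepsilon^{-2}\|\mathbf D\|\,\|F\|_*.$$

Together with (3) and the same argument on the diagonal, this yields

$$\theta|P_0|\lesssim\delta\varepsilon^{-4}\Phi,\qquad\theta\sum_i|\langle g_i,F_i\rangle|\lesssim\delta\Phi.\tag{13}$$

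Call $(t,j)$ a *link* if $t\notin P_0$, $t\ne j$ and $B_{tj}\ne0$. If $j\notin P_0$ and $\|E^1_j\|\le\varepsilon^2$, there is no link $(t,j)$. Indeed, (12) gives $|\alpha_j|\ge1/2$, and then $|\langle g_t,a_j\rangle|\le2(\delta+2\varepsilon^2)\le\varepsilon$. There are $\lesssim\varepsilon^{-2}\Phi/\theta$ other indices $j$, so the number of links is $\lesssim\varepsilon^{-4}\Phi/\theta$.

Let $P$ consist of $P_0$ and of the $t$ that have more than $\varepsilon^{-5}$ links $(t,j)$. Then $\theta|P|\lesssim\varepsilon\Phi$. Define $\mathcal G$ by joining $t$ to $j$ for every link with $t\notin P$. Its degrees are at most $2\varepsilon^{-5}$. For $t\notin P$, the set $L_t=\{j:B_{tj}\ne0\}$ lies within distance 1 of $t$.

Call $i\in S$ **regular** if $i\notin P$ and no other point of $S$ is within distance 6 of $i$. The balls of radius 3 around regular points are disjoint. The number $n_*$ of irregular points of $S$ satisfies

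$$\mathbb En_*\le\theta|P|+2\theta^2\varepsilon^{-31}\,\#\{\text{links}\}\lesssim\varepsilon\Phi.\tag{14}$$

**Step 2: the equations near regular points.** The singular value decomposition of $\sqrt\theta E^0$ gives $E^0x=\sum_l\sigma_l\zeta_le_l$, with deterministic unit vectors $e_l$, $\sum_l\sigma_l\lesssim\Phi$ and $\mathbb E\zeta_l^2\le1$. Also write $E^1_i=\|E^1_i\|e_i'$ with $\|e'_i\|=1$.

Apply Lemma 2 to $\mathcal G$ and the family $(a_j,e_l,e'_i)$, and let $\Omega'$ be the intersection of $\Omega$ with the resulting likely event. Write $\mathbb E'=\mathbb E\,\mathbf 1_{\Omega'}$. Call a nonnegative variable **negligible** if its $\mathbb E'$ is $\lesssim\varepsilon\Phi$.

Projecting (9) gives

$$\sum_ju_ja_j+\sum_l\sigma_l\zeta_le_l+\sum_ix_i\|E^1_i\|e'_i\in\operatorname{span}\{a_j:j\in J\}.$$

The $\ell^1$ norm of these coefficients has $\mathbb E'\lesssim\Phi$. Let $\beta$ be the corresponding combination of peaks. For $i\in S$ and $t$ within distance 2 of $i$, the number $\beta_t$ differs from

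$$\chi_{ti}=(Bu)_t+x_i\langle g_t,E^1_i\rangle$$

by at most

$$\varepsilon\|E_i^1\|+\sum_{k\in S\setminus\{i\}}\|E^1_k\|\,|b(e_k')_t|+\sum_l\sigma_l|\zeta_l|\,|b(e_l)_t|.$$

The first term, summed over $i\in S$, is negligible. Sum the other two over all such pairs $(i,t)$. Since $\mathbb P(i,k\in S)=\theta^2$ and $\mathbb E|\zeta_l|\mathbf 1_{i\in S}\le\sqrt\theta$, the result has mean $\lesssim\sqrt\theta\,\varepsilon^{-12}\Phi$, so it is negligible too.

Now use Lemma 2 with the relation multiplied by $\Gamma$. We obtain a variable $Z$, equal to $C\ell|J|$ plus a negligible variable, such that on $\Omega'$

$$\sum_i\min\big(1,\Gamma|\chi_{t(i),i}|\big)\le Z.\tag{15}$$

Here the sum runs over any set of regular points $i$, with any choice of $t(i)$ within distance 2 of $i$.

If $i$ is regular and $t\notin P$ is within distance 2 of $i$, then $L_t\cap S\subset\{i\}$. Hence (12) gives

$$\chi_{ti}=(B\bar\phi)_t-x_i\langle g_t,g_i\rangle-x_i\langle g_t,F_i\rangle+x_i\alpha_i\big(\langle g_t,a_i\rangle-B_{ti}\big).\tag{16}$$

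For $t\ne i$, it follows that

$$|\chi_{ti}-(B\bar\phi)_t|\le\delta+\varepsilon^2+\Gamma^3\varepsilon\le1/(8\Gamma).\tag{17}$$

For $t=i$, the last term of (16) vanishes unless $|\langle g_i,a_i\rangle|\le\varepsilon$, and in that case (12) forces $\|E_i^1\|\ge1/2$. So this term is always bounded by $2\Gamma^3\varepsilon\|E^1_i\|$. Put

$$\xi_i=\min\big(1,\Gamma|(B\bar\phi)_i-x_i|\big).$$

From now on, sums over $i$ run over regular points. By (13)–(16),

$$\mathbb E'\Big(\sum_i\xi_i+Z+n_*\Big)\le C\ell\,\mathbb E'|J|+\Gamma^C\varepsilon\Phi.\tag{18}$$

**Step 3: a lower bound on the excess.** For regular $i$ and $j\in L_i$, put $p_j=\min(1,|\bar\phi_j|/|x_i|)$. Define

$$s_i=\sum_{j\in L_i}p_j-1+\xi_i,\qquad w=\sum_{j\notin\bigcup_iL_i}\min(1,|\bar\phi_j|),$$

where the union is over regular points. We have $s_i\ge0$. This is clear if some $p_j$ equals one, and otherwise it follows from

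$$\sum_{j\in L_i}|B_{ij}|\,p_j\ge|(B\bar\phi)_i|/|x_i|\ge1-\xi_i.\tag{19}$$

The sets $L_i$ are disjoint. For any $f\in\mathcal F$, the entries of $\bar\phi$ in $L_i$ cost at least $f(|x_i|)(1+s_i-\xi_i)$, by (6). Each entry of $\phi$ in $J$ costs at least $C_2\ell$, by (2). Therefore

$$\mathcal E(x,\phi)\ge C_2\ell|J|+w+\Gamma^{-1}\sum_is_i-\sum_i\xi_i-n_*.$$

Choose $C_2$ to exceed the first constant in (18) by one. Then

$$\mathbb E'\mathcal E\ge\Sigma-\Gamma^C\varepsilon\Phi,\qquad\text{where }\ \Sigma=\mathbb E'\Big(|J|+w+\Gamma^{-1}\sum_is_i\Big).\tag{20}$$

**Step 4: each competing atom serves one true atom.** For each column $j$, choose $t\notin P$ that maximizes $|B_{tj}|$. If this maximum is at least $\Gamma^{-3}$, say that $t$ **owns** $j$. Otherwise $j$ has no owner. Since $\|b(a_j)\|^2\le1+\delta$, an index $i\notin P$ that does not own $j$ has $|B_{ij}|\le3/4$.

For regular $i$, let $\mu_i$ be the sum of the $p_j$ over the $j\in L_i$ that $i$ does not own. We claim that on $\Omega'$

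$$\sum_i\mu_i\lesssim\sum_is_i+w+Z.\tag{21}$$

If no $p_j$ with $j\in L_i$ equals one, then (19) gives $\mu_i\le4s_i$. Suppose instead that $p_k=1$. Then $s_i=\xi_i+\sum_{j\in L_i\setminus\{k\}}p_j$. If $i$ owns $k$, this gives $\mu_i\le s_i$. If not, $\mu_i\le1+s_i$, which is $\lesssim s_i$ when $s_i\ge\Gamma^{-2}$.

It remains to count the $i$ that do not own $k$ and have $s_i<\Gamma^{-2}$. For these,

$$\sum_{j\in L_i\setminus\{k\}}|\bar\phi_j|\le\Gamma^{-2},\qquad|B_{ik}\bar\phi_k|\ge|x_i|-2\Gamma^{-2}\ge1/(2\Gamma).$$

As $|\bar\phi_k|\le\Gamma$, column $k$ has an owner $t\ne i$. This owner is within distance 2 of $i$, and $|B_{tk}\bar\phi_k|\ge1/(2\Gamma)$ by maximality. There are two possibilities.

- If $\sum_{j\in L_t\setminus L_i}|\bar\phi_j|\ge1/(8\Gamma)$, the ball of radius 3 around $i$ contributes at least $1/(8\Gamma)$ to $w$.
- Otherwise $|(B\bar\phi)_t|\ge1/(4\Gamma)$. By (17), the choice $t(i)=t$ contributes at least $1/8$ to (15).

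So there are at most $8\Gamma w+8Z$ such $i$, which proves (21).

**Step 5: the new matching.** Let $O_0$ be the set of indices that own no column, and $O_1$ the set of those that own exactly one. Since there are only $K$ columns, at most $|O_0|$ indices own several. Hence $|O_1^c|\le2|O_0|$.

A regular $i\in O_0$ has $\mu_i+\xi_i\ge1$. Also $\mathbb P(\{i\in S\}\cap\Omega')\ge\theta/2$ for every index $i$. Thus

$$\mathbb E|S\setminus O_1|\le2\theta|O_0|\le4\,\mathbb E'\Big(n_*+\sum_i(\mu_i+\xi_i)\Big).\tag{22}$$

Put $H'_{ji}=1/B_{ij}$ when $i\in O_1$ owns $j$, and let all other entries of $H'$ vanish. This is a matching. We bound $\|\bar\phi-H'x\|_1$ by four contributions.

- The entries of $\bar\phi$ outside $\bigcup_iL_i$ contribute at most $\Gamma w$.
- The irregular points contribute at most $\Gamma^3n_*$ through $H'x$.
- A regular $i\notin O_1$ contributes $\sum_{j\in L_i}|\bar\phi_j|\le\Gamma(1+s_i)$.
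- A regular $i\in O_1$ contributes at most $\Gamma\mu_i$ through the columns it does not own. Its own column $j$ gives $|\bar\phi_j-x_i/B_{ij}|\le2\Gamma^4(\xi_i+\mu_i)$.

With (18), (21) and (22), this gives $\Phi(H',\Omega')\lesssim\Sigma+\varepsilon\Phi$. Let $C_4$ bound both the exponent hidden here and the one in (20). Then

$$\mathbb E'\mathcal E\ge\Gamma^{-C_4}\Phi(H',\Omega')-2\Gamma^{C_4}\varepsilon\Phi.$$

We now fix $a\ge2C_4+1$, large enough for the finitely many comparisons between powers of $\Gamma$ made in the paper. The proposition follows. $\square$

### 3.2 Proof of Theorem 2

Fix $\mathbf D'$ with $\rho>0$, ordered and signed as in Lemma 1. Let

$$\mathcal E_*(x)=\inf\{\mathcal E(x,\phi):\mathbf D'\phi=\mathbf Dx\},$$

with the value $+\infty$ if there is no representation. Put $\psi(x)=\min(\mathcal E_*(x)/\rho,K^{15})$ if $|S|\le\delta n$, and $\psi(x)=0$ otherwise. By Lemma 1, $-K^3\le\psi\le K^{15}$.

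These functions are semialgebraic. Indeed, $f$ enters only through its values at $1$, $\Gamma$, the $|x_i|$ and the $|\phi_j|$. Positive values $y_s$, prescribed at finitely many points $s>0$, extend to an admissible measure exactly when $y_s$ is non-decreasing and $y_s/s$ is non-increasing. One extension is $f(t)=\max_sy_s\min(1,t/s)$. So the condition $\mathcal E_*(x)<t\rho$ is an existential formula with $O(K)$ quantified real variables and $O(K^2)$ polynomial conditions of bounded degree.

**The mean of $\psi$.** We show that $\mathbb E\psi\ge K^{-5}$. This is immediate if $\mathbb P(\psi=K^{15})\ge K^{-11}$. Otherwise the event

$$\Omega_0=\{|S|\le\delta n,\ \mathcal E_*<K^{15}\rho\}$$

fails with probability at most $2K^{-11}$. By semialgebraic selection, choose on $\Omega_0$ a measurable representation $\phi$ with $\mathcal E(x,\phi)\le\mathcal E_*(x)+K^{-10}\rho$. For $H_0=\mathrm{Id}$, Lemma 1 gives

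$$\Phi(H_0,\Omega_0)\le2\Gamma\,\mathbb E\,\mathbf 1_{\Omega_0}\sum_j\min(1,|\phi_j-x_j|)\le K^{16}\rho.$$

Iterate Proposition 1 to get pairs $(H_k,\Omega_k)$ with defects $\Phi_k$. For $k\le K$ we still have $\mathbb P(\Omega_k^c)\le K^{-10}$, so $\Phi_k\ge K^{-3}\rho$ by Lemma 3. Hence $\Phi_{k+1}\ge\Phi_k/2$ for some $k\le19\log_2K$. For this $k$,

$$\mathbb E\,\mathbf 1_{\Omega_{k+1}}\mathcal E\ge\tfrac14\Gamma^{-C_4}\Phi_k\ge K^{-4}\rho.$$

Outside $\Omega_0$ we have $\psi\ge0$, and $\mathbb P(\Omega_0\setminus\Omega_{k+1})\le K^{-19}$. Therefore $\mathbb E\psi\ge K^{-4}-K^{-10}-K^{-16}\ge K^{-5}$.

**Finitely many signals.** We use a theorem of Goldberg and Jerrum [6]. A family of sets defined by an existential formula over the reals has polynomial Vapnik–Chervonenkis dimension if the numbers of parameters, variables and polynomial conditions, and the degrees, are polynomially bounded. So the sets $\{\psi<t\}$, as $\mathbf D'$ and $t$ vary, have VC dimension at most $K^C$.

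By the uniform law of large numbers for VC classes, with probability at least $1-e^{-K}$ all their empirical frequencies are within $K^C/\sqrt T$ of their probabilities. Integrate over $t\in[-K^3,K^{15}]$ and take $C_3$ large. The average of $\psi$ over the columns of $X$ is then at least $K^{-6}$, for every $\mathbf D'$ with $\rho>0$.

Except with probability $Te^{-\delta n}$, all columns of $X$ have at most $\delta n$ nonzero entries. In that case each column $x$ contributes at least $\rho\psi(x)$ to $\|X'\|_f-\|X\|_f$. This proves the theorem for $\rho>0$. For $\rho=0$, Lemma 1 shows that the difference is positive unless $X'=X$. $\square$

### 3.3 Explicit sparsity conditions

For a redundant dictionary of coherence $M(\mathbf D)=\max_{i\ne j}|\langle g_i,g_j\rangle|$, hypothesis (H1) holds with $n=\lceil\delta/M(\mathbf D)\rceil$. Theorem 1 thus applies when $1\le m\le\delta^3/M(\mathbf D)$. For polylogarithmic $\Gamma$, this is the coherence condition of [8] up to logarithmic factors. Random dictionaries allow much more.

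**Corollary 1.** *Let the atoms of $\mathbf D$ be independent and uniform on the sphere. Let $X$ be independent of $\mathbf D$ and satisfy (H2), with $m\ge1$, nonzero moduli in $[1/\log^3K,1]$ and $T=\lceil K^{C_3}\rceil$. In each of the following cases, $(\mathbf D,X)$ is the unique solution of (1) with probability tending to one as $N\to\infty$.*

1. *For all $\ell^q$ with $p\le q\le1$ simultaneously, if $p\in(0,1]$ is fixed and $m\le N/(\log K)^{C_5/p}$, where $C_5$ is absolute.*
2. *For any fixed unbounded $f\in\mathcal M$, if $K\le N^b$ and $m\le N^{1-\gamma}$ with $b$ and $\gamma>0$ fixed.*

*Proof.* Hypothesis (H1) holds with $n=\lfloor c\delta^2N/\log K\rfloor$, except with probability $2e^{-c\delta^2N}$ [4, Chapter 9]. In the first case take $\Gamma=(\log K)^{3/p}$. In the second take $\Gamma=N^{\gamma/(5C_1)}$, so that $\ell$ stays bounded while $f(\Gamma)\to\infty$. $\square$

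## 4 Conclusion and statistical perspectives

The priors considered in [8] have densities proportional to $\exp(-h(\|X\|_f))$, with $f\in\mathcal M$ and $h$ increasing. Maximizing such a density over the factorizations of $Y$ is exactly problem (1). The density can be normalized only if $f$ is unbounded, so the second part of Corollary 1 covers every fixed $f$ that defines a prior of this kind.

In that regime, Laplacian, generalized Gaussian ($0<p<1$) and heavy-tailed priors such as $f(t)=2\log(1+t)$ all return the same mixing matrix and the same sources. They return the true ones, even though the sources were drawn from none of these priors and may outnumber the sensors.

The result has several limits. The data are real and noise-free, the number of sources is known, and the nonzero amplitudes are bounded away from zero. The exponents $C_1$ and $C_3$ are large and have not been optimized. The theorem identifies the global minimizer but gives no algorithm to reach it. Finally, for bounded measures such as $\ell^0$ or $\min(t,1)$, we have proved uniqueness only under the coefficient bound in part 2 of Theorem 1, and we do not know whether that bound can be removed.
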